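# Deciding Which Deterministic Real-Time One-Counter Languages Fixed-Precision Transformers Recognize without Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that receive positional information only through masking recognize some counter languages and fail on others. Among regular languages the boundary was recently shown to be decidable. We decide it for one counter. Given a deterministic real-time one-counter automaton without resets, our algorithm determines whether some Transformer, of any depth and width, recognizes its language at all lengths, and builds one if so. The Transformers use masked softmax attention, no positional encodings, and fixed precision outside the attention sums. Equivalently, we decide membership in C-RASP. With two counters the problem is undecidable. The proof yields a complete list of obstructions, some of which have no finite-state counterpart. Its main step shows that the distinctions gained by adding layer after layer form an ultimately periodic set.

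## 1 Introduction

Bhattamishra et al. (2020) asked which counter languages a Transformer can recognize. They showed that uniform attention simulates counter machines whose updates and states depend only on the current letter. This covers Dyck-1 and Boolean expressions in prefix notation. Networks trained with only positional masking found this mechanism, yet failed on several regular languages.

Such networks now have an exact description at fixed precision: they define the same languages as the formalism C-RASP (Yang et al., 2025). Yang et al. (2026a) used this to decide which regular languages they recognize. To our knowledge, no such procedure was known for automata with an unbounded counter. Table 1 shows that the boundary is delicate there.

| Recognizable | Not recognizable |
|---|---|
| $a^{2n}b^{2n}$ | $(aa)^*$ |
| $w\,c^{\lvert w\rvert}$ with $w\in$ Parity | $c^{\lvert w\rvert}w$ with $w\in$ Parity |
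| $(a^n c\,b^n d)^*$ | $(a^n b^n d)^*$ |
| $(a^{2n} c\,b^{n} d)^*$ | $(a^{2n} c\,b^{2n} d)^*$ |

*Table 1: Similar one-counter languages on opposite sides of the boundary. Under a star, $n$ may change from block to block. Appendix D verifies the entries.*

In this work we decide the boundary for all deterministic real-time one-counter automata without resets, for fixed-precision Transformers without positional encodings (Theorem 4.1).

Two difficulties are absent in the regular case. First, the network need not know the automaton's state at all times. It can recover a residue while the counter runs down, or notice a mistake long after it was made. Second, the finite-state algorithm refines a partition of the states until nothing changes. With infinitely many states this need not stop, and a useful counter may become available only after many layers of local progress. We prove that the limit of this progress is ultimately periodic. This gives a finite certificate that no depth suffices.

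## 2 Related Work

Yang and Chiang (2024) introduced C-RASP. Huang et al. (2025) proved length generalization for it under an idealized learning rule, and found that it largely predicts the outcomes on the benchmark of Bhattamishra et al. (2020). Equivalence of C-RASP programs is undecidable (Yang et al., 2026b), so one cannot simply enumerate programs and test them.

The closest work is Yang et al. (2026a), who decide membership of a regular language in C-RASP in time polynomial in its syntactic monoid. Our cascades are an automaton form of their wreath products of $\mathbb Z$. Lemma 3.3 extends their removal of unbounded counts to infinite automata, and Lemma 3.4 is their refinement procedure. The restriction argument in Lemma 5.3 is in the spirit of the cropping lemma of Yang et al. (2025).

On the automata side, Valiant and Paterson (1975) decided equivalence of deterministic one-counter automata. Measuring a configuration by how long it agrees with a finite automaton is an idea from that line of work; see also Böhm et al. (2014). Krebs et al. (2015) decide membership in $\mathsf{AC}^0$ for the smaller class of visibly counter languages.

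## 3 Definitions

We use the fixed-precision Transformers of Yang et al. (2025). They have softmax attention, future masking and no positional encodings. Values are rounded to a fixed number of bits, except that the two sums in an attention head are exact and only their quotient is rounded. A language $L$ is **recognizable** if one such network accepts $\mathrm{BOS}\,w\,\mathrm{EOS}$ exactly when $w\in L$.

By their Theorem 3.1, these networks define the same languages as the logic underlying C-RASP. Its formulas are built from letter predicates, Boolean operations, and linear comparisons of counts. A count is the number of positions so far at which a subformula holds.

**Cascades.** A *cascade* has integer counters $y_1,\dots,y_d$ with *signs* $b_k=[y_k>0]$. On reading $a$, it adds $g_k(a,b_1,\dots,b_{k-1})$ to $y_k$, using the signs before the letter. It accepts by a Boolean function of the final signs. Write $L(y)$ for the language accepted from the vector $y$.

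An integer affine combination of counters can be kept as a further counter. Updates and acceptance may therefore use any *test*, meaning a Boolean combination of rational linear inequalities in earlier counters. The effect of a fixed word on $y_k$ is determined by tests on $y_1,\dots,y_{k-1}$. Hence fixed words can serve as letters, and "$v\in L(y)$" is a test for each word $v$.

**Lemma 3.1.** *A language is recognizable iff it equals $L(y)$ for some cascade and some $y$.*

*Proof.* Given a formula, keep for each subformula the number of earlier positions satisfying it. Its truth at the current position is determined by the letter and by tests on the counters of its proper subformulas. Conversely, suppose $b_1,\dots,b_{k-1}$ are given by formulas. Then $y_k$ is a constant plus a linear combination of counts, minus the current position's contribution. A case distinction gives a formula for $b_k$. ∎

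**Lemma 3.2.** *Fix a cascade, and suppose $L(y^{(m)})$ converges to $L'$ word by word. Then $L'$ is recognizable. If the vectors are unbounded, a cascade with fewer counters recognizes $L'$.*

*Proof.* Pass to a subsequence on which each coordinate is constant or tends to $\pm\infty$, keeping it unbounded if it was. Delete the divergent counters and fix their signs. ∎

**Chains.** Let $X$ be a strongly connected partial automaton, possibly infinite. The *increment* of a function $\varphi$ on a transition is $\varphi(x\cdot a)-\varphi(x)$. A *chain* is a tuple $\Phi=(\varphi_1,\dots,\varphi_d)$ of functions $X\to\mathbb Z$ such that the increment of $\varphi_k$ depends only on $a$ and on the signs of $\varphi_1(x),\dots,\varphi_{k-1}(x)$.

A chain defines a cascade that moves from $\Phi(x)$ to $\Phi(x\cdot u)$ along every path $u$ of $X$. A concatenation of chains is a chain. We again allow tests, inserting the auxiliary functions silently.

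Let $M$ be the minimal automaton of $L$. Its states are the residual languages $u^{-1}L$.

**Lemma 3.3.** *If $L$ is recognizable, every strongly connected component $S$ of $M$ has a chain $\Psi$ and an acceptance rule with $L(\Psi(s))=s$ for all $s\in S$. In particular, $\Psi$ is injective.*

*Proof.* Fix $s_0\in S$ and a cascade for $s_0$ with the fewest counters. Suppose that, along paths in $S$ from $s_0$, some counter is not a function of the state. Take the first such counter. Its increments depend only on the transition, so by strong connectivity their sum is nonzero on some loop at $s_0$. Repeating that loop gives unbounded vectors that all accept $s_0$. Lemma 3.2 then contradicts minimality. ∎

**Lemma 3.4.** *For finite $X$ one can compute a chain $\Phi$ with the following property: every function whose increments depend only on the letter and on $\Phi(x)$ is constant on the fibers of $\Phi$.*

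*Proof.* Start with the empty chain. The functions in question are the solutions of a finite linear system. If one splits a fiber, scale it to integers, append it and repeat. ∎

By induction, every chain on $X$ is constant on these fibers.

### 3.1 Formal Languages

A **one-counter automaton** here is deterministic and has configurations $(q,x)\in Q\times\mathbb N$. It starts at $(q_0,0)$ and reads one letter per step. The next control state and a counter change in $\{-1,0,1\}$ depend on $q$, the letter and $[x>0]$. Acceptance depends on $q$ and $[x>0]$. Negative values and larger steps can be absorbed into the control. These are therefore the one-counter machines of Bhattamishra et al. (2020) without the reset operation.

Fix such an automaton with language $L$. Let $R_q$ be the regular language accepted from $q$ when every zero test is answered "nonzero". The *height* of a language $s$ is

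$$h(s)=\max_q\ \min\{|v|: v\in s\,\triangle\,R_q\}\in\mathbb N\cup\{\infty\}.$$

We have $h(s\cdot a)\ge h(s)-1$, and $h(s)\ge x$ if $(q,x)$ accepts $s$. States of $M$ of infinite height are *terminal*. There are finitely many of them, and they are closed under transitions.

If $h(s)\ge|Q|$, exactly one of the languages $R_q$ agrees with $s$ on all words shorter than $|Q|$. Call it $\theta(s)$. It agrees with $s$ on all words shorter than $h(s)$.

"Presburger" means definable in $(\mathbb Z,+,<)$ by a formula that we can compute. This theory is decidable, and its definable sets are the semilinear ones (Ginsburg and Spanier, 1966). "Far" means beyond a sufficiently large threshold.

**Lemma 3.5.** *The states of $M$ can be coded by a Presburger subset of $Q\times\mathbb N$ so that transitions, reachability, $h$, $\theta$, and the map from reachable configurations to states are Presburger. All but finitely many non-terminal states can be arranged, effectively, in finitely many rays $\{(i,n):n\in\mathbb N\}$ with the following properties.*

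1. *The height $h(i,n)$ is an increasing affine function of $n$, and $\theta(i,n)=\theta(i)$ does not depend on $n$.*
2. *For each ray $i$ and letter $a$, one of three cases holds for all large $n$. The successor is terminal; or the transition is a* jump, *which multiplies the height by at least a fixed $1+\varepsilon$; or $(i,n)\cdot a=(j,n+\omega)$ for fixed $j$ and $\omega$. Transitions of the last kind form the finite* ray graph, *with weights $\omega$.*
3. *A path through far states contains boundedly many jumps.*
4. *In each strongly connected component of the ray graph, the cycle weights generate $\{0\}$ or $\mathbb Z$.*

The proof is in Appendix B. We call the strongly connected components of the ray graph **ray components**, and the non-terminal ones of $M$ **recurrent components**.

## 4 Expressiveness Results

**Theorem 4.1.** *Given a deterministic real-time one-counter automaton without resets, it is decidable whether its language is recognized by a fixed-precision Transformer with only positional masking. If it is, such a Transformer can be computed.*

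The algorithm checks three groups of conditions. The first is:

**(A)** Every terminal state and every language $\theta(i)$ is recognizable.

This is necessary, since residuals of $L$ are recognizable and $\theta(i)$ is a limit of residuals (Lemma 3.2). The languages involved are regular, so (A) is decidable (Yang et al., 2026a). Explicitly, one checks by Lemma 3.4 that each component of the minimal automaton has an injective chain. This is necessary by Lemma 3.3, and running the chains one after another, as in the next proof, gives a recognizer.

The other two groups of conditions supply the following objects.

**Definition 4.2.** An *observer* consists of a cascade, tests saying which letters are *safe* at a vector, Presburger maps $\iota$ and $f$, and a constant $\kappa$. Whenever a word $u$ is read safely from $\iota(s)$, for an allowed start state $s$, the resulting vector $y$ must satisfy:

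- **(O1)** $f(y)=s\cdot u$.
- **(O2)** $\|y\|\le\kappa\,(h(s\cdot u)+1)$.
- **(O3)** If $\|y\|$ is large, $\theta(s\cdot u)$ is determined by tests on $y$.

An observer *for a recurrent component* $S$ can start anywhere in $S$, and every path inside $S$ is safe. An observer *for a ray component* $C$ can start at every sufficiently high state on the rays of $C$. Its safe letters follow edges of $C$ through far states, and above some height every edge of $C$ is safe.

Given observers for all ray components, choose $K$ with two properties. Every non-terminal state above height $K$ is a start state of its ray observer. Whenever a ray observer refuses an edge of its own component, the next state has height at most $K$.

**Proposition 4.3.** *Suppose (A) holds, every ray component has an observer, and so does every recurrent component containing a state of height at most $K$. Then $L$ is recognizable, effectively.*

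*Proof.* **Cutting the input.** From a non-terminal state, run the observer of its recurrent component if the height is at most $K$, and that of its ray component otherwise. This *leg* ends with the first unsafe letter. The next leg starts after that letter, unless the state is terminal.

The number of legs is bounded. When a recurrent leg ends, the run has left that component for good, so each of the finitely many recurrent observers is used at most once. A ray leg followed by another ray leg ends with a jump or with an edge into a later ray component. Consecutive ray legs stay among far states, so Lemma 3.5(3) bounds their number.

**Running the legs.** For each leg, run its cascade from the start of the leg onward, and count unsafe letters with one more counter. A second copy of the counters repeats the increments only before the first unsafe letter. This copy freezes the last safe vector $y$, and no dependency is circular. Further counters record the unsafe letter $a$ and the number $t$ of letters read after it.

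The next observer and its initial vector are Presburger functions of $(y,a)$. So there is a modulus $m$ such that, once $y\bmod m$ is known, tests on $y$ select the observer and a rational affine formula for its initial vector. If the next state is terminal, they identify that state instead.

We run one copy of the next leg for every letter, residue and formula. Its vector is represented as that affine function of the frozen counters plus its own accumulated increments. Its signs are then tests, as required. This gives a finite tree of copies. From the end of each leg we also run recognizers for the languages in (A) and their residuals.

**Confirming residues.** Fix a large integer $G$. Declare $y_k\equiv r\pmod m$ *confirmed* if, at some time since the leg ended,

$$y_k-r=\pm m(Gt+e)\quad\text{for some }0\le e<G.$$

One more counter remembers this. A confirmed residue is correct. If some coordinate is still unconfirmed at time $t$, then $\|y\|\ge mG(t+1)-m$. For large $G$, (O3) then applies, and (O2) gives $h(f(y))>t+1$.

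**The output.** Descend the tree from the first leg, following confirmed residues. The descent stops in one of three ways.

- The current leg has not ended. Its observer gives the answer, by (O1) if $\|y\|$ is small and by (O3) otherwise.
- A terminal state is reached. Its recognizer gives the answer.
- A residue is unconfirmed. The remaining $t+1$ letters are fewer than $h(f(y))$, so the recognizer for $\theta(f(y))\cdot a$ gives the answer.

All these cases are tests. ∎

*Proof of Theorem 4.1.* Check (A). Check conditions (B1)–(B3) of Section 5 on every ray component. If they hold, compute $K$ and check conditions (C1)–(C2) of Section 6 on the finitely many recurrent components in Proposition 4.3. By Propositions 5.1 and 6.1, these conditions are decidable, are necessary, and yield observers. So $L$ is recognizable exactly when all checks succeed. ∎

The theorem also covers the character prediction task of Bhattamishra et al. (2020), provided each prediction is read at an end marker placed after the prefix.

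**Corollary 4.4.** *For the same automata and Transformers, it is decidable whether the set of valid next symbols, including the end of the word, can be predicted at an end marker after every valid prefix.*

*Proof.* This is possible iff $L$ and its set of prefixes are both recognizable. In one direction, an extra counter detects the first invalid letter. In the other, acceptance of one more letter is a test. The configurations from which acceptance is reachable are ultimately periodic in $x$. Keeping small values and residues of $x$ in the control therefore gives a one-counter automaton for the prefixes. ∎

**Proposition 4.5.** *For deterministic real-time automata with two counters, recognizability is undecidable.*

*Proof.* This is a standard reduction in the style of Greibach (1968). Simulate one step of a Minsky machine per letter, and check Parity on the remaining input if it halts. The language is empty or has Parity as a residual. Lemma 5.3 shows that Parity is not recognizable. ∎

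## 5 Results on Ray Components

Let $C$ be a ray component, and let $\Phi_C$ be its chain from Lemma 3.4. The fibers $[i]$ of $\Phi_C$, called *classes*, form a deterministic graph $\Lambda$ with an edge $[i]\xrightarrow{a}[j]$ for each edge $i\xrightarrow{a}j$ of $C$.

For a path $v$, let $\psi(v)$ count how often it uses each edge of $\Lambda$. Let $U$ be the rational span of $\psi(z)$ over the simple cycles $z$ of $C$ of weight zero.

By Lemma 3.4, a weighting of the edges of $\Lambda$ that vanishes on all cycles of $C$ consists of the increments of a function on $\Lambda$. It therefore vanishes on all cycles of $\Lambda$. Every cycle of $C$ is a difference of loops at any given vertex $i$. So, by linear duality, for each loop $v$ of $\Lambda$ at $[i]$ there are $k\ge1$ and loops $z_1,z_2$ of $C$ at $i$ with

$$k\,\psi(v)+\psi(z_2)=\psi(z_1).\tag{1}$$

The first two conditions are:

**(B1)** Vertices in the same class have the same $\theta$ and the same outgoing letters in $C$.

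**(B2)** Two paths of $C$ from the same vertex whose vectors $\psi$ differ by an element of $U$ have the same end vertex and the same weight.

Under (B2), loops with equal $\psi$ have equal weight. Hence some rational weighting $\bar\omega$ of the edges of $\Lambda$ agrees with $\omega$ on all cycles of $C$. There are then rationals $\beta_i$ with $\bar\omega=\omega+\beta_j-\beta_i$ on each edge $i\to j$.

**(B3)** If $C$ has a cycle of negative weight, then $\beta_i-\beta_j\notin\mathbb Z$ for distinct $i,j$ in the same class.

**Proposition 5.1.** *Conditions (B1)–(B3) are decidable. They hold if $L$ is recognizable, and they yield an observer for $C$.*

*Proof.* Condition (B2) is a Presburger sentence by Parikh's theorem, and the other two are finite checks. Necessity is shown in Lemmas 5.2 and 5.4.

The observer follows the class using $\Phi_C$ and allows only edges of $\Lambda$. By (B1), these are edges of $C$ at the true state, and (O3) holds.

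Suppose $C$ has no negative cycle. The observer stores its start state $(i,n)$ and the image of $\psi$ under an integer linear map with kernel $U$. By (B2) and Parikh's theorem, the current state is a Presburger function of these counters. Decompose the path into a simple path and simple cycles. Cycles of weight zero vanish modulo $U$, and each other cycle raises $n$ by at least one. So the path stays far and (O2) holds.

Suppose $C$ has a negative cycle. At state $(j,n)$ the observer stores a fixed integer multiple of $n+\beta_j$, which it updates by $\bar\omega$. It declares all letters unsafe once this value falls below a suitable constant. By (B3), the value and the class determine the state, and (O2) is immediate. ∎

### 5.1 Necessity of Counting

**Lemma 5.2.** *If $L$ is recognizable, then (B1) and (B2) hold.*

*Proof.* Fix a cascade for $L$ and a vertex $i$. A loop has *cost* at most $R$ if it arises from a loop of length at most $R$ by inserting powers of simple cycles of weight zero.

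**Claim.** For every $B$ there is $R$ with the following property. For every $N$ and every starting vector, there are a loop $u$ at $i$ of cost at most $R$ and maps $\sigma_k:\Lambda\to\{0,1\}$ such that after $u$ each counter $k$ is of one of three kinds. Here $\bar g_k(\lambda,a)=g_k(a,\sigma_1(\lambda),\dots,\sigma_{k-1}(\lambda))$.

- *Tied:* $y_k=\varphi([i])$ for a function $\varphi$ on $\Lambda$ with increments $\bar g_k$, and $\sigma_k=[\varphi>0]$.
- *Large:* $|y_k|>B$, the map $\sigma_k$ is constantly the sign of $y_k$, and $\bar g_k$ vanishes on $U$.
- *Huge:* $|y_k|>N$, and $\sigma_k$ is constantly the sign of $y_k$.

While the large and huge counters before $k$ keep their signs, every path of $\Lambda$ changes counter $k$ according to $\bar g_k$. We treat the counters in order, extending the loop each time.

If $\bar g_k$ is nonzero on a simple cycle of weight zero, walk to that cycle, repeat it $0$ or $2N+1$ times, and return. One of the two choices makes the counter huge. Otherwise, if $\bar g_k$ is nonzero on some cycle, it is nonzero on a loop at $i$ of length at most $3|C|$. Repeating this loop $0$ or $2B+1$ times makes the counter large. In the remaining case the counter is tied, by Lemma 3.4.

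The extension has cost $O(B)$ and length $O(B+N)$. During it, earlier large counters move by $O(B)$ and earlier huge counters by $O(B+N)$. It therefore suffices to treat the earlier counters with correspondingly larger thresholds. The total cost does not depend on $N$. This proves the claim.

Now let $v$ be a path of $C$ from $i$, and let $v'$ be a path of $\Lambda$ from $[i]$ with $\psi(v)-\psi(v')\in U$. Choose $B$ large compared with $|v|$, $|v'|$ and $|Q|$. Start from a vector accepting $(i,n)$, with $n$ much larger than $R$. After $u$ the state is $(i,n')$ with $n'=n+O(R)$.

The paths $v,v'$ end in the same class, because their count vectors differ by a circulation. So the tied and large counters agree after $uv$ and $uv'$. The huge ones have equal signs for $\Omega(N)$ further steps. There are finitely many possible $n'$, independently of $N$. Taking $N$ large thus gives

$$(i,n')\cdot v=(i,n')\cdot v'.$$

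Heights fall by at most one per letter, so for large $n$ the path $v'$ contains no jump and no terminal state. It is a path of the ray graph that starts and ends in $C$. Hence it is a path of $C$, with the same end and weight as $v$. This proves (B2).

Every path of $\Lambda$ from $[i]$ extends to a loop $v$ of $\Lambda$. By (1) and what we just proved, $v^kz_2$ is a path of $C$ from $i$. So vertices in one class have the same letters.

Finally, let $v$ lead from $i$ to $j\in[i]$. After $u$ and after $uv$, the tied counters agree. The others keep equal signs for $|Q|$ more steps, if $N\ge B$. Hence $\theta(i)=\theta(j)$. ∎

### 5.2 Limitations while Counting Down

**Lemma 5.3.** *Fix a cascade over $\{0,1\}$. For all large $T$ and every starting vector, two words of length $T$ that differ in exactly one position end with the same signs.*

*Proof.* Let $G$ bound the increments. We keep a set of free positions and fix the other letters, so that the signs of the first $k$ counters at all times are independent of the free letters. The free positions will be the last $m$ positions with at most $e$ exceptions. Initially $k=0$, $m=T$ and $e=1$.

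The increment of the next counter depends only on the position and its letter. Call a free position *sensitive* if its two letters give different increments. Put $m'=\lceil\sqrt{me}\,\rceil$.

If more than $(2G+2)m'$ positions are sensitive, more than $2Gm'$ of them precede the last $m'$ positions. Fix all letters before the last $m'$ so that the counter exceeds $Gm'$ in absolute value there. Its sign can no longer change, and we continue with $(m',e)$. Otherwise fix all sensitive positions and continue with $(m,\,e+(2G+2)m')$.

In both cases the new ratio $m/e$ is at least a constant times the square root of the old one. For large $T$, a free position survives all counters. ∎

**Lemma 5.4.** *If $L$ is recognizable, then (B3) holds.*

*Proof.* Suppose $i\ne j$ violate (B3). Paths from $i$ to $j$ have integer $\bar\omega$-weight, and loop weights generate $\mathbb Z$. By prefixing loops, we obtain a loop $v_0$ at $i$ and a path $v_1$ from $i$ to $j$ with $\bar\omega(v_0)=\bar\omega(v_1)=-w<0$. Both are loops of $\Lambda$.

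Fix a large $n$ and start at $(i,n+Tw)$. Read any product of $T$ factors $v_0,v_1$, of which $t$ equal $v_1$. By (B1) and (B2) it ends on the ray $i\cdot v_1^t$, and $\bar\omega$ determines its position on that ray. So the final state $s_t$ depends only on $t$.

By (1) and (B2), some power of $v_1$ is a loop at $i$. Since $i\cdot v_1\ne i$, the sequence $s_t$ is periodic and its consecutive terms always differ. Finitely many suffixes distinguish its values, so finitely many tests do. Add counters for these tests and use $v_0,v_1$ as letters. This contradicts Lemma 5.3. ∎

## 6 Results on Recurrent Components

Let $S$ be a recurrent component. The first condition is:

**(C1)** $S$ has an injective chain.

The second, (C2), is stated in Section 6.3.

**Proposition 6.1.** *Conditions (C1) and (C2) are decidable. They hold if $L$ is recognizable, and they yield an observer for $S$.*

The rest of this section is the proof. Necessity of (C1) is Lemma 3.3. The argument includes finite $S$, for which there are no tracks below.

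### 6.1 Behavior of Chains at Infinity

Fix a reachable configuration whose state is in $S$. Let $\tilde S$ be the set of configurations reachable from it whose states are in $S$. It maps onto $S$ with finite fibers, since $h\ge x$. We regard functions on $S$ also as functions on $\tilde S$.

The set $\tilde S$ is eventually periodic in $x$, with some period $P_1$. Put $\tau(q,x)=(q,\,x+|Q|!\,P_1)$. Its far part is a finite union of *tracks* $\{c,\tau c,\tau^2c,\dots\}$.

**Lemma 6.2.** *Every far $c=(q,x)\in\tilde S$ is joined to $\tau c$ by an undirected path in $\tilde S$ whose counter stays above $x-O(1)$. Every function in a chain is eventually affine on each track.*

*Proof.* Take a run to $c$ and its last visits to the counter values $x,x-P_1,\dots,x-|Q|P_1$. Two visits share a control state. So a segment leads from some $c'=(p,y)$ to $(p,y+jP_1)$, with $1\le j\le|Q|$. Translates of this segment join $c'$ to $\tau c'$. The run from $c'$ to $c$ and its translate complete the path.

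Write $\Delta\varphi(c)=\varphi(\tau c)-\varphi(c)$. By induction, the signs of the functions before $\varphi$ are eventually $\tau$-invariant. So $\Delta\varphi$ is the same at both ends of every far transition. The path above gives $\Delta\varphi(c)=\Delta\varphi(\tau c)$. ∎

Thus, modulo functions of finite support, all functions in all chains lie in one finite-dimensional space.

Fix a chain $\Phi$ that contains the constant function 1. A function is *old* if it equals a linear combination of the components of $\Phi$ outside a finite set. Call $\Phi$ *maximal* if every chain extending it consists of old functions. Since chains can be concatenated, every chain then consists of old functions.

### 6.2 Role of Additional Layers

We first isolate the process that further layers carry out.

A *strip system* has levels $0,1,2,\dots$, each with finitely many rational variables and finitely many *gates*. A gate $p$ has a linear form $\delta_p$ in the variables of its level. It also has finitely many *constraints* $\delta_p=\delta'$, where each $\delta'$ is a linear form in the variables of one level at distance at most one. From some level on, all levels are translates of each other.

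For a set $D$ of gates, a *$D$-solution* is an assignment satisfying the constraints of all gates outside $D$. Call $D$ *closed* if every finitely supported $D$-solution has $\delta_p=0$ for all $p\notin D$. The least closed set $D_*$ is generated from $\emptyset$ by repeatedly adding the gates that are nonzero on a finitely supported solution. Each of its gates appears after finitely many additions.

**Lemma 6.3.** *In every strip system, $D_*$ is ultimately periodic.*

This is the central lemma, and Appendix C proves it.

**Lemma 6.4.** *One can compute a maximal chain on $S$ and decide (C1). If (C1) holds, the chain can be made injective.*

*Proof.* Given $\Phi$, we either certify that it is maximal or find an extension with a function that is not old. By finite dimensionality, iterating this gives a maximal chain.

**Flat tracks.** On each track, $\Phi$ is eventually constant or moves along a half-line. Call this point or half-line the *limit* of the track, identifying half-lines that eventually coincide. Tracks of the first kind are *flat*.

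Restrict $\tilde S$ to counter values above a threshold beyond which $\Phi$ is affine, with constant signs, on every track. Let $E$ be the union of the infinite connected components on which $\Delta\Phi=0$. It is closed under $\tau$, and by Lemma 6.2 it contains the far part of each flat track.

Call $\varphi:S\to\mathbb Q$ *admissible* if:

1. it is eventually affine on each track;
2. its far increments depend only on the letter and the limit of the track;
3. its increments at $c$ and $\tau c$ agree for every $c\in E$.

By item 3, $\Delta\varphi$ is constant on each component of $E$. So an old admissible function is $\tau$-invariant on $E$. A function of finite support is admissible iff it vanishes on the set $\bar E$ consisting of $E$ and its successors.

We can compute admissible functions $\gamma_1,\dots,\gamma_r$ that span all the others modulo those of finite support. Indeed, equivalence of configurations is semilinear, so the requirements reduce to finitely many linear equations in the slopes, the intercepts and finitely many further values.

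**The strip system.** Call a state *redundant* if it is represented in $E$ but not in the finite set $E\setminus\tau E$. Its *twin* is the state at which a track representing it enters $E$. Twins have equal values under old admissible functions, and equal increments under all admissible functions.

The variables are the values at states not represented in $\bar E$, with the values on $\bar E$ set to zero. The gates are the pairs $p=(s,s')$ of distinct non-redundant states with $\Phi(s)=\Phi(s')$. Put $\delta_p=\varphi(s)-\varphi(s')$. The constraints of $p$ are

$$\varphi(s)-\varphi(s')=\varphi(s\cdot a)-\varphi(s'\cdot a)\qquad\text{whenever }s\cdot a,\ s'\cdot a\in S.$$

Assign levels by $\|\Phi(s)\|_1$. Each level has boundedly many variables and gates, and a transition changes the level by a bounded amount. All the data are Presburger, hence ultimately periodic in the level. Grouping levels gives a strip system.

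We also call an admissible function a $D$-solution if it satisfies the displayed constraints for gates outside $D$. By item 2, any admissible function violates only finitely many constraints.

**Certificates.** Suppose $D$ is closed and every admissible $D$-solution is old. We claim that every function in an extension of $\Phi$ is admissible and old, and separates only pairs in $D$.

Suppose this holds for the predecessors of $\varphi$. Their signs are eventually constant along each limit and are $\tau$-invariant on $E$, so $\varphi$ is admissible. They agree on pairs outside $D$, so $\varphi$ is a $D$-solution. Hence it is old. Subtracting a combination of $\Phi$ leaves a finitely supported $D$-solution, and closedness proves the claim. Such a $D$ therefore certifies maximality.

**Completeness.** Let $\Phi'$ extend $\Phi$ by old admissible functions, and let $D'$ be the set of gates it separates. Any integer-valued admissible $D'$-solution can be appended to $\Phi'$. Indeed, its increments depend only on the letter and on $\Phi'(s)$, by the constraints and the property of twins. By item 2, finitely many tests determine them.

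It follows that every finite subset of $D_*$ is separated by some such $\Phi'$. An admissible $D_*$-solution violates finitely many constraints, so a multiple of it occurs in an extension of $\Phi$. If $\Phi$ is maximal, $D_*$ is therefore a certificate. By Lemma 6.3, it is ultimately periodic.

**The algorithm.** Run two searches in parallel. One enumerates extensions of $\Phi$, verified by Presburger arithmetic, until it finds a function that is not old. The other enumerates ultimately periodic sets $D$ until it finds a certificate. Lemma C.1, applied to the violations of $\gamma_1,\dots,\gamma_r$, verifies certificates. Exactly one search succeeds.

Finally, let $\Phi$ be maximal. If there is a flat track, or if there are infinitely many gates, then finitely many old functions cannot separate all states. So (C1) fails. Otherwise we compute $D_*$ by testing the finitely many sets of gates for closedness. By the two arguments above, (C1) holds iff $D_*$ contains every gate, and then we can find an injective extension. ∎

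### 6.3 Unnoticed Exits

Assume (C1), and let $\Phi$ be maximal and injective. Outside a finite set, $\Phi(S)$ is a finite union of arithmetic progressions on half-lines. Tests cannot tell far points of one half-line apart. So the run may leave $S$ without the cascade noticing.

On the far part of a half-line $\ell$, each letter acts on the cascade as a translation. Call $a$ *legal* on $\ell$ if infinitely many $s\in S$ have $\Phi(s)\in\ell$ and $s\cdot a\in S$. The translation then carries the far part of $\ell$ into one of the half-lines. A word is legal if each letter is legal on the half-line reached so far.

Let $Y_k$ be the set of vectors reached from $\Phi(s)$, for far $s$, by legal words of length at most $k$. For each direction, fix a common multiple of the differences of the progressions in that direction. Up to finite sets, each $Y_k$ is a union of residue classes for these periods. So we can compute $B$ such that $Y_{B+1}\setminus Y_B$ is finite.

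**(C2)** For all far $s,s'\in S$ and all words $u,u'$ of length at most $B+1$ that are legal from $\Phi(s),\Phi(s')$ respectively:

- if they reach the same vector, then $s\cdot u=s'\cdot u'$ in $M$;
- if they reach the same half-line, then $\theta(s\cdot u)=\theta(s'\cdot u')$.

With the threshold quantified existentially, this is a Presburger sentence.

**Lemma 6.5.** *If $L$ is recognizable, then (C2) holds. If (C2) holds, then $S$ has an observer.*

*Proof.* Take $\Psi$ from Lemma 3.3. By maximality, $\Psi=A\Phi$ outside a finite set, for some rational matrix $A$.

As $y$ moves out along $\ell$, each coordinate of $Ay$ is constant or diverges. So the increment of the $\Psi$-cascade at $Ay$ on a legal letter is eventually constant. A transition inside $S$ shows that it equals $A$ times the increment of the $\Phi$-cascade. Hence, if a legal word $u$ of bounded length takes a far $\Phi(s)$ to $y$, then $s\cdot u=L(Ay)$. This gives the first part of (C2). The words shorter than $|Q|$ in $L(Ay)$ are eventually constant along $\ell$, which gives the second.

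Conversely, put $\iota=\Phi$ and $f(\Phi(s))=s$. For a far $y\in Y_B$ reached from $\Phi(s)$ by $u$, put $f(y)=s\cdot u$. By (C2), this is well defined. Since $Y_{B+1}\setminus Y_B$ is finite, a legal letter $a$ takes a far $y\in Y_B$ to some $y'\in Y_B$, and (C2) gives $f(y')=f(y)\cdot a$.

Above a sufficiently large norm, declare the legal letters safe. Below it, declare $a$ safe iff $y=\Phi(s)$ for some $s$ with $s\cdot a\in S$. Then all paths in $S$ are safe, and (O1) holds by induction. Property (O2) follows from $\|\Phi(s)\|=O(h(s)+1)$ and $h(s\cdot u)\ge h(s)-B$. Property (O3) is the second part of (C2). ∎

This completes the proof of Proposition 6.1.

## 7 Discussion

For fixed-precision Transformers with only positional masking, conditions (A), (B1)–(B3) and (C1)–(C2) account for every failure on a deterministic real-time one-counter language without resets. They also show an asymmetry. A modular count tied to the growth of the counter can be recovered later, because the descent supplies the time. A modular count made during the descent cannot, unless the counter value determines it. The pairs in Table 1 offer direct tests of whether trained networks share this boundary.

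Several questions remain. Our algorithm uses two unbounded searches, and we prove no bound on its complexity. The theorem does not cover resets, $\varepsilon$-moves, positional encodings, or precision that grows with the input. It concerns the existence of a network, and does not say whether gradient descent finds it.

## A Roadmap

Appendix B describes the minimal automaton. Appendix C proves the two facts about strip systems used in Section 6. Appendix D checks Table 1.

## B The Minimal Automaton

We use three published results.

- The Parikh image of a context-free language is effectively semilinear (Parikh, 1966).
- Equivalence of deterministic one-counter automata is decidable (Valiant and Paterson, 1975).
- The reachability relation of a two-dimensional vector addition system with states is effectively semilinear (Leroux and Sutre, 2004).

*Proof of Lemma 3.5.* By Parikh's theorem, the relation "$(q,x)$ reaches $(q',x')$ in $n$ steps" is Presburger for every one-counter automaton. Apply this to the product with the finite automaton for the languages $R_p$. It follows that $h$ is Presburger on configurations, and so is the set of configurations accepting a given $R_p$.

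Next, equivalence of configurations is Presburger. Consider first the configurations equivalent to $(q,0)$. If its height is infinite, we have just described them. Otherwise their counters are at most that height, and we test each one.

Two configurations with positive counters are inequivalent iff some word keeps both counters positive before its last letter and leads to a pair of one of two kinds. Either the pair differs in acceptance, or it has a zero counter and is inequivalent. This is Presburger by the theorem of Leroux and Sutre. Code each state by its least reachable configuration. The first assertion follows.

On each residue class of $x$ for a suitable modulus, $h(q,x)$ is eventually infinite or affine with slope at least 1. The slope cannot decrease along a far transition, because $h$ falls by at most one. If the slope stays the same, $h$ changes by a bounded amount. If it increases, $h$ is multiplied by at least a fixed $1+\varepsilon$. There are finitely many slopes, which gives property 3.

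Each finite height is taken by boundedly many states. Number the states by their height and their rank within that height. The following are then Presburger conditions on the height, hence ultimately periodic: the existence of a state of given rank, its value of $\theta$, the kind of each transition, and the target rank and height change of each transition with bounded change. A common period gives the rays and properties 1 and 2.

Finally, suppose the cycle weights of the components generate groups $g\mathbb Z$. Multiply the period by a common multiple $m$ of the nonzero values $g$. The new components are finite coverings of the old ones. In the old units their cycle weights generate $g\mathbb Z\cap m\mathbb Z$, which is $\{0\}$ or $m\mathbb Z$. This gives property 4. ∎

## C Strip Systems

### C.1 Ultimate Periodicity

*Proof of Lemma 6.3.* Let $N$ bound the number of gates and the number of constraints on a level. A *step from $D$* is a finitely supported $D$-solution that is nonzero on some gate outside $D$. It adds all such gates, which we call *new*. Steps from subsets of $D_*$ stay inside $D_*$.

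Suppose two consecutive levels contain no new gate. Every constraint of a gate outside $D$ that links these levels then reads $0=0$. So the solution can be cut between them into two $D$-solutions. We may therefore use only *tight* steps. These are supported on an interval in which, of any two consecutive levels, at least one contains a new gate.

The *density* of an ultimately periodic set is its average number of gates per level. Choose an ultimately periodic $D\subseteq D_*$ whose density is within $1/4$ of the supremum over all such sets. Let $D$ and the system have period $P$ from level $B$ on. We may assume:

$$\text{no step from }D\text{ is supported on the levels above }B.\tag{2}$$

Otherwise, add the new gates of all upward translates of such a step by multiples of $P$, and increase $B$. This keeps the period and raises the density by at least $1/P$, so it happens finitely often.

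We show that $D_*\setminus D$ is finite. If it is not, there is an infinite sequence of tight steps $D=D_0\subset D_1\subset\cdots$, with intervals $J_t=[l_t,r_t]$. Each level lies in at most $3N$ of the intervals, since each of them adds a gate on that level or an adjacent one. Define the *front* $e_t=\max(B,r_1,\dots,r_t)$. It tends to infinity, and $D_t$ agrees with $D$ above $e_t$.

**The front leaves no gaps.** If $l_t\ge e_{t-1}+2$, then step $t$ is a step from $D$, contrary to (2). So $J_1,\dots,J_t$ cover $(B,e_t]$. Consequently,

$$\text{any three consecutive levels in }(B,e_t]\text{ contain a gate of }D_t\setminus D.\tag{3}$$

**The front advances by at most $A=2NP+1$ per step.** Let $f$ be step $t$ and put $e=e_{t-1}$. Let $p$ be a highest new gate, on level $r\ge r_t-1$. Suppose that $r>e+2NP$.

For $0\le j\le2N$, shift $f$ down by $jP$ and erase its values on levels at most $e$. Call the result $f_j$. It satisfies the constraints of all gates outside $D$, except possibly those on levels $e$ and $e+1$. There are at most $2N$ exceptions, so some nontrivial combination of the $f_j$ is a $D$-solution.

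Let $j$ be the least index with a nonzero coefficient, and shift $p$ down by $jP$. On this gate $f_j$ is nonzero, while every later $f_{j'}$ vanishes by the choice of $p$. The combination therefore contradicts (2).

**Short steps cross long stretches.** Let $m\le3N$ be the largest number such that arbitrarily long intervals above $B$ lie in $m$ of the $J_t$. There is then $W$ such that no interval above $B$ with more than $W$ levels lies in $m+1$ of them. Call a step *short* if it is supported on $W$ consecutive levels.

Take a long interval $I=[l,r]$ above $B$ that lies in $m$ of the $J_t$. Let $t$ be the first time with $e_t\ge r-A$. Then $e_t<r$, so none of $J_1,\dots,J_t$ contains $I$. Each of them therefore meets $I$ in at most $W$ levels. In particular, those that reach level $l+W$ are short.

Let $X$ consist of $D$ and the gates of $D_t$ below level $l+W$. Let $Y$ be the closure of $X$ under short steps. Induction over the first $t$ steps gives $D_t\subseteq Y\subseteq D_*$.

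**Short steps have finite memory.** Divide the levels into blocks of length $H$, where $H\ge W+2$ is a multiple of $3P$. A short step concerns gates on at most $W+2$ consecutive levels, hence in two adjacent blocks. Write $Y_k$ for the part of $Y$ in block $k$.

Fix a block $k$ above level $l+W$. Start from $Y_k$ and the gates of $D$ in later blocks. Let $Z$ be the closure under the short steps that concern only blocks from $k$ on. Then $Z\subseteq Y$, and $Z$ agrees with $Y$ on block $k$.

The set $Z\cup\bigcup_{j<k}Y_j$ contains $X$. It is closed under short steps, because each such step concerns only blocks up to $k$ or only blocks from $k$ on. So this set equals $Y$.

Thus, up to translation, $Y_{k+1}$ is a fixed function of $Y_k$. There are at most $2^{NH}$ possible blocks. Hence $Y$ is ultimately periodic, and every block of its eventual cycle occurs among the first $2^{NH}$ blocks above level $l+W$.

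The number $H$ does not depend on $I$. Choose $I$ so long that these blocks lie below $r-A$. By (3), each contains at least $H/3$ gates outside $D$. So the density of $Y$ exceeds that of $D$ by at least $1/3$, contradicting the choice of $D$. ∎

### C.2 Verifying Certificates

**Lemma C.1.** *Let $D$ be ultimately periodic. Consider the constraints of the gates outside $D$, with right-hand side $\sum_i t_i\rho_i$, where the finitely many $\rho_i$ have finite support. One can compute two finite sets of finitely supported solutions $(t,f)$ with the following property. The first set, together with the periodic upward translates of the second, spans all such solutions, and the second set has $t=0$.*

*Proof.* Group the levels so that the equations on each level $n\ge2$ read

$$A_-f_{n-1}+A_0f_n+A_+f_{n+1}=0.$$

Put $v(z)=\sum_{n\ge1}f_nz^{n-1}$ and $T(z)=A_++A_0z+A_-z^2$. These equations say that $Tv$ has degree at most 1.

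From the Smith normal form of $T$ over $\mathbb Q[z]$, compute generators of $\ker T$. Compute also preimages of a basis of the vectors of degree at most 1 in the image of $T$. The permitted vectors $v$ are then the sum of a known finite-dimensional space and $z^2\ker T$. The remaining equations involve only $t,f_0,f_1,f_2$, so they restrict only the finite-dimensional part. ∎

Closedness of $D$ is now a finite linear check on the solutions with $t=0$. The lemma also gives all values of $t$ for which $\sum_it_i\gamma_i$ can be corrected to a $D$-solution on a finite set. Whether all these functions are old is another finite linear check.

## D The Examples

Write $\#a$ for the number of letters $a$ read so far.

**Recognizable languages.** In the first two rows, counters check the order of the letters and the lengths of the two halves. The number $\#a$ is even iff it is zero or $\#a=2\,\#b$ holds at some time in the second half. The test $\#1=2\,\#c$ handles Parity in the same way. In the last two rows, $\#c-\#d$ gives the phase. One more counter records any letter in the wrong phase, and any $d$ read while $\#a-\#b$, respectively $\#a-2\,\#b$, is nonzero. At the end, all three quantities must be zero.

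**Unrecognizable languages.** Every chain on the two states of $(aa)^*$ is constant, so Lemma 3.3 applies. For the second row, apply Lemma 5.3 to the vector reached after $c^T$.

In the third row, the residuals by $a$ and by $aab$ are distinct, and $b$ takes both to the same state of their component. A cascade update is injective, by induction on its coordinates. So no chain separates the two residuals.

In the fourth row, let $u_x$ be the residual by $a^x$, and let $v_x$ be the state that expects $b^xd$. By induction, every chain function is eventually affine in $x$ on each of these two families. In the cascade of Lemma 3.3, the letter $c$ takes $\Psi(u_x)$ to $\Psi(v_x)$ for even $x$, and hence for all large $x$. For odd $x$, however, $u_x\cdot c$ is empty and $v_x$ is not.
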